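# When No Screening Beats Every Sequence of Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when serial dictatorship maximizes residual surplus in a finite market with several object types, arbitrary capacities, and burned payments. The planner may invite agents in adaptively chosen batches, withhold stock, set reserve ordeals, and run an auction within each batch. Serial dictatorship is optimal in this class for every market if and only if the value distribution satisfies a multi-object version of "new better than used in expectation." The condition holds for i.i.d. values whose CDF and survival function are log-concave, so serial dictatorship is at least as good as VCG in every such market. The proof rests on a distribution-free identity linking a bidder's chances in an assignment auction to the stock that the auction leaves unsold.

## 1 Introduction

An authority that hands out appointments without charging money still has many instruments. It can let applicants choose one at a time, or release slots to a group and let them compete with their effort. It can hold some slots back, or attach extra paperwork to those about to run out. Such devices may improve the assignment, but the effort they elicit benefits nobody. They should be judged by *residual surplus*, the value of the assignment net of effort.

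Noda and Okada (2024) make a case for the simplest option, serial dictatorship (SD). In a continuous market with equal capacities and i.i.d. values from a log-concave CDF, they prove that SD is optimal exactly when the favorite-object value is new better than used in expectation (NBUE). They go on to propose a booking system that invites applicants in small batches, and they identify batch size and invitation pace as design parameters.

Their theorem does not say how such a system should be run. In their symmetric benchmark, all objects run out together and everyone who is served receives her favorite. In a finite market, menus shrink, and an agent who takes the last unit of an object harms those behind her. An auction or a well-placed ordeal could make her internalize this harm. Even the basic comparison between SD and the Vickrey–Clarke–Groves mechanism (VCG) in finite i.i.d. markets is made there by simulation.

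We ask when the planner can gain nothing from any of these instruments. An *invitation mechanism* calls agents in batches and runs a strategy-proof scoring auction in each. The batch, the stock on offer, and the auction rules may depend on everything observed so far. The class contains SD, VCG, reserve prices, and inventory-dependent posted ordeals. With one object type, it contains a mechanism that is optimal among all mechanisms.

Our first contribution is a characterization (Theorem 1). SD is an optimal invitation mechanism in every finite market if and only if no menu of ordeals gives a single agent more utility than the shadow cost of what she takes. The shadow costs solve triangular linear systems. The result allows unequal capacities, asymmetric objects, and correlation among an agent's values. With one object type, the condition is NBUE.

Our second contribution is the identity behind this result (Theorem 2). Replace each indivisible unit by an exponentially distributed quantity of a divisible good. An auction among $b$ agents then acts like a random mass of agents who consume this good at the rates faced by one bidder. What remains has exactly the law obtained by making the same replacement for the unsold units. The identity holds for every score distribution without ties, so it can be applied round after round.

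Our third contribution is a primitive sufficient condition (Theorem 3). If values are i.i.d. with a log-concave CDF and an increasing hazard rate, SD is an optimal invitation mechanism for all capacities. It is strictly better than VCG whenever there are at least two object types and more agents than units.

These results concern a class of mechanisms, and some restriction is unavoidable. We exhibit a deterministic strategy-proof mechanism outside the class that beats SD. For equal capacities, we also find the exact worst-case loss of SD against the unrestricted Bayesian optimum.

## 2 Related Literature

Hartline and Roughgarden (2008) solve the finite problem for identical units; see also Condorelli (2012) and Chakravarty and Kaplan (2013). Hazard rates likewise govern the comparison of rationing with market clearing in Bulow and Klemperer (2012), and of random with assortative matching in Hoppe, Moldovanu, and Sela (2009). Types are one-dimensional in all these papers.

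For finite markets with heterogeneous objects, the general results we know are approximations. Goldner and Lundy (2024) and Ezra, Schoepflin, and Shaulker (2024) compare residual surplus with first-best welfare. Goldner, Lundy, and Tsilivis (2026) and Cai, Li, and Wu (2026) approximate optimal residual surplus within constant factors. The former obtain $2e/(e-1)$ for i.i.d. unit-demand agents. Our comparison class is smaller than theirs, and our conclusion is exact optimality with a necessary and sufficient condition.

Exact results are available with a continuum of agents. Besides Noda and Okada (2024), they include Ashlagi and Shi (2016) and Tokarski (2026), who study allocation without payments. Random depletion of the stock does not arise in those models.

The closest antecedent of Theorem 2 is Xu (2026, Theorem 2). Xu shows that the expected cost of optimally matching $n$ i.i.d. points to $n$ targets is $n$ times the expected cost of transporting their distribution to the targets with Dirichlet masses. Dirichlet laws also appear in the random polytopes of Dempster (1972). When every unit is sure to be assigned, our identity is a distributional form of this phenomenon, and we do not claim that case as our contribution. Sequences of auctions require the joint identity with random unsold stock, which we prove from first principles. The alternating-path facts used in the proof are standard in the study of assignment problems (e.g., Buck, Chan, and Robbins, 2002).

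## 3 Finite Market

### 3.1 Model

There are $n$ unit-demand agents and object types $1,\dots,K$ with capacities $m\in\mathbb Z_{++}^K$. We assume $n\ge M:=\sum_k m_k$ and call $(n,m)$ a *market*. The null object $0$ has value zero and unlimited supply.

Valuation vectors $v^i\in\mathbb R_+^K$ are drawn independently from a distribution $F$ with a density and a finite mean. Each type is the favorite with positive probability. An agent's payoff is the value of her object minus a nonnegative payment, which is burned. The residual surplus $RS(\mathcal M)$ of a mechanism is the expected sum of payoffs. All rules are measurable.

A *menu* is a price vector $p\in[0,\infty]^K$, where an infinite price means that the type is unavailable. Write

$$
W(p):=\mathbb E\max\{0,\,v_1-p_1,\dots,v_K-p_K\},
$$

and let $D_k(p)$ be the probability that type $k$ is chosen. For a set $S$ of types, $W(S)$ and $D(S)$ refer to the menu that offers exactly $S$, free of charge. Note that $D_k(S)>0$ if and only if $k\in S$.

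### 3.2 Mechanisms

A distribution of score vectors in $\mathbb R^K$ is *tie-free* if, for any finite number of independent draws and any capacities, the assignment maximizing the total score is almost surely unique. The null object always scores zero. Every distribution with a density is tie-free.

**Definition 1 (Scoring auction).** A *scoring auction* allocates a given stock to a batch of agents. Each member draws an i.i.d. lottery ticket $\xi^i$, independent of values, and receives a score vector $s^i=\varphi(v^i,\xi^i)$ whose distribution is tie-free. The assignment maximizes the total score. Payments are nonnegative and make the auction strategy-proof and individually rational for every realization of the tickets.

**Definition 2 (Invitation mechanism).** An *invitation mechanism* proceeds in rounds. In each round, the planner chooses a batch of agents not yet invited, a part of the remaining stock, and a scoring auction. These choices, and the decision to stop, may be random and may depend on all earlier reports and outcomes. Unsold units return to the stock.

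The class includes the following mechanisms.

- *SD.* Each batch is one agent, who takes her favorite remaining object for free.
- *VCG.* There is one batch, and scores equal values. More generally, $s^i=\gamma^i(v^i-r^i)$ gives VCG with reserve vectors $r^i\ge0$ and weights $\gamma^i>0$, which may be drawn by lottery.
- *Dynamic posted ordeals.* Each batch is one agent, who faces a history-dependent menu.
- *Ironed auctions.* For $K=1$, the optimal mechanism of Hartline and Roughgarden (2008) is a scoring auction. The score is the quantile of the ironed virtual value, with ties broken by the ticket.

### 3.3 Reduction to a Single Agent's Menu

For an ordering $\sigma=(\sigma_1,\dots,\sigma_K)$ of the types, let $S_j^\sigma:=\{\sigma_1,\dots,\sigma_j\}$. Define $\lambda^\sigma\in\mathbb R^K$ by the triangular system

$$
\lambda^\sigma\cdot D(S_j^\sigma)=W(S_j^\sigma),\qquad j=1,\dots,K. \tag{1}
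$$

These are the marginal values of capacity under SD in a large market in which $\sigma_K$ runs out first and $\sigma_1$ last.

**Definition 3 (Multi-object NBUE).** $F$ is *multi-object NBUE* if

$$
W(p)\le\lambda^\sigma\cdot D(p)\qquad\text{for every menu }p\text{ and every ordering }\sigma. \tag{2}
$$

For $K=1$, this reads $\mathbb E(v-p)^+\le\mathbb E[v]\Pr(v>p)$, which is the usual NBUE property.

**Theorem 1.** *The following are equivalent.*

1. *$F$ is multi-object NBUE.*
2. *In every market, SD maximizes residual surplus among invitation mechanisms.*
3. *In no market can SD be improved by posting a menu to the first agent and then running SD.*

Thus, if any sequence of auctions beats SD in some market, then a single posted menu beats it in some market.

The difficulty is to pass from the single-agent inequality (2) to auctions. Each bidder faces a menu determined by her rivals, and the stock left for later rounds is correlated with those menus. The next theorem resolves both problems. Let $\Gamma(m)$ denote a vector of independent gamma variables with shapes $m_k$ and unit scale, where shape zero means the constant zero.

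**Theorem 2 (Gamma identity).** *Assign a stock $m'\le m$ to $b\ge1$ agents with i.i.d. tie-free scores so as to maximize the total score. Let $x_k$ be the number of type-$k$ units assigned. Let $d_k$ be the probability that agent $b$ receives type $k$, conditional on the other agents' scores. Then*

$$
\mathbb E\left[\frac{\prod_{k=1}^K(1+z_k)^{x_k}}{(1+z\cdot d)^{b}}\right]=1\qquad\text{for all }z\in\mathbb R_+^K. \tag{3}
$$

*Equivalently, if $T$ is gamma with shape $b$, and $T$ and $\Gamma(m-x)$ are drawn independently given the scores, then*

$$
T\,d+\Gamma(m-x)\ \overset{\mathrm{law}}{=}\ \Gamma(m). \tag{4}
$$

To see how this yields Theorem 1, let $L(q)$ be the surplus that SD obtains from a divisible stock $q$. Under (2), $L$ is concave and homogeneous, and a bidder's expected payoff is at most $\mathbb E L(d)$. By (4), any invitation mechanism splits $\Gamma(m)$ into one piece $Td$ per round and a remainder. Since $L$ is superadditive, the mechanism earns at most $\mathbb E L(\Gamma(m))$. SD earns exactly this amount, because its menus are nested and $L$ is additive along nested menus.

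### 3.4 Log-Concave Values

Suppose that $F$ is exchangeable across types. Let $\mu_j:=\mathbb E\max\{v_1,\dots,v_j\}$ and $\mu_0:=0$. Then (1) gives

$$
\lambda^\sigma_{\sigma_j}=\lambda_j:=j\mu_j-(j-1)\mu_{j-1},
$$

and (2) says that $W(p)\le\sum_k\lambda_kD_k(p)$ for every menu.

Let $G$ be a distribution on $(0,\bar v)$, where $\bar v\le\infty$, with a positive continuous density $g$. Following Dümbgen, Kolesnyk, and Wilke (2017), call $G$ *bi-log-concave* if both $G$ and $1-G$ are log-concave. This combines Noda and Okada's CDF log-concavity with an increasing hazard rate. It holds whenever $g$ is log-concave, as for the uniform, exponential, and half-normal distributions, and for gamma and Weibull distributions with shape at least one.

**Theorem 3.** *If values are i.i.d. from a bi-log-concave $G$, then $F$ is multi-object NBUE. More generally, let $v_k=\zeta+\varepsilon_k$, where the $\varepsilon_k$ are i.i.d. from such a $G$ and $\zeta\ge0$ is independent of them. Then $F$ is multi-object NBUE if and only if $v_1$ is NBUE.*

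The term $\zeta$ represents an agent's overall need and makes her values correlated.

The proof adds objects to a menu from the cheapest to the most expensive. An agent who switches to the new object gains no more, on average, than she would if all prices were zero. She also tends to release a cheap object, which carries a low shadow cost in the most demanding ordering. Both effects work against screening.

**Corollary 1.** *If values are i.i.d. from a bi-log-concave $G$, then $RS(\mathcal M_{SD})\ge RS(\mathcal M_{VCG})$ in every market. The inequality is strict if $K\ge2$ and $n>M$. In each market of the latter kind, there is an $\alpha_0<1$ such that SD strictly beats VCG for i.i.d. Weibull values of every shape $\alpha>\alpha_0$.*

With one object type, the Weibull threshold equals one. Noda and Okada observe numerically that it falls below one in some markets with two types. Corollary 1 proves this for every $K\ge2$ and all scarce capacities.

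### 3.5 Scope of the Characterization

Neither half of bi-log-concavity can simply be dropped from Theorem 3, and symmetry matters as well.

**Proposition 1.** *Multi-object NBUE fails in each of the following cases, although every marginal is NBUE.*

1. *$K\ge2$ and values are i.i.d. with $G(v)=1-\sqrt{1-v}$, which has an increasing hazard rate.*
2. *$K\ge2$ and values are i.i.d., each equal to one plus a gamma variable of shape $1/2$. This distribution has a log-concave CDF.*
3. *$K=3$ and values are independent and uniform on $[2,6]$, $[3,7]$, and $[0,4]$.*

In these examples, screening is useless for any one object type alone but useful in some market with several. Once capacities are unrestricted, variety can therefore create a reason to screen.

Theorem 1 also does not extend to all strategy-proof mechanisms.

**Proposition 2.** *Let $K=2$, $m=(1,1)$, and $F$ be exchangeable. There is a deterministic strategy-proof mechanism without payments whose residual surplus is*

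$$
2\mu_2\left(1-2^{-n}\binom{n}{\lfloor n/2\rfloor}\right).
$$

*For large $n$, this exceeds $RS(\mathcal M_{SD})=\mu_1+\mu_2$.*

The mechanism uses the losers' reports to select two winners with different favorites, in the spirit of the hat-guessing constructions of Aggarwal et al. (2005). With equal capacities, the gain from all such devices is limited. Write $H_K:=\sum_{j\le K}1/j$.

**Proposition 3.** *Suppose that capacities are equal, $n>M$, and values are i.i.d. from a twice continuously differentiable bi-log-concave $G$. Then SD attains at least the fraction*

$$
1+\frac1K-\frac1{H_K}
$$

*of the residual surplus of any Bayesian incentive compatible, interim individually rational mechanism. This fraction is best possible for each $K$. Its minimum is about $0.757$, at $K=8$.*

## 4 Application: Running an Invitation System

Consider the register-invite-book system of Noda and Okada (2024). As in their benchmark, we represent competition within a batch by VCG. We do not analyze the equilibria of an actual booking race.

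Under multi-object NBUE, the best policy invites one applicant at a time and shows her every remaining slot. Larger batches cannot raise residual surplus, although they match slots to applicants more efficiently within a batch. Nor does it help to withhold slots or to add ordeals as a slot becomes scarce. This holds however unevenly slots are spread over dates and sites, and the policy requires no knowledge of $F$.

When the condition fails, a menu that violates (2) shows how to improve the system. It should be offered when the stock is large and the types are expected to run out in the corresponding order. In the third example of Proposition 1, the useful ordeal is placed on the least popular object.

## 5 Concluding Remarks

Whether SD can be improved by a sequence of auctions in some finite market is decided by an inequality about one agent and one menu. For symmetric objects with independent log-concave values, no improvement is possible.

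Two questions remain open. The first is whether SD stays optimal when a single auction may treat named bidders differently, since Theorem 2 uses identically distributed scores within a batch. The second is the form of the best invitation mechanism when (2) fails, as it does for Weibull values with shape below one.

# Appendix

## A The Gamma Identity

We first record how an optimal assignment responds to one extra unit or one extra agent. We then derive (3) from a conservation law.

### A.1 Exchange Properties

Let $K_0:=\{0,\dots,K\}$. For a finite set $A$ of agents and capacities $m$, let $a(A,m)$ be the optimal assignment and $\Pi(A,m)$ its total score. We work on the probability-one event on which all these assignments are unique.

In this section, the usage vector $x(A,m)\in\mathbb Z_+^{K_0}$ also counts holders of the null object, so its coordinates sum to $|A|$. Unit vectors are denoted by $e_l$. In a capacity vector, $e_0$ is read as zero.

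**Lemma 1.** *Let $k\ge1$.*

*(a) For $m\in\mathbb Z_+^K$, either $a(A,m+e_k)=a(A,m)$, or $x_k(A,m)=m_k$ and $x(A,m+e_k)=x(A,m)+e_k-e_h$ for some $h\in K_0\setminus\{k\}$.*

*(b) For $m\in\mathbb Z_{++}^K$, if $a_j(A,m)=k$, then $a_j(A,m+e_k-e_l)=k$ for every $l\in K_0$.*

*Proof.* To compare assignments $a$ and $a'$, draw an arc from $a_j$ to $a'_j$ for each agent $j$ whose object changes.

(a) Let $a=a(A,m)$ and $a'=a(A,m+e_k)$, with usages $x$ and $x'$. Decompose the arcs into cycles and simple paths, so that each path starts at a node $h$ with $x_h>x'_h$ and exactly $(x'_{h'}-x_{h'})^+$ paths end at each node $h'$.

Undoing any one component in $a'$ is feasible for $m+e_k$. By uniqueness, each component therefore strictly raises the total score. Executing it in $a$ must then violate $m$, so it is a path ending at some $h'\ge1$ with $m_{h'}=x_{h'}<x'_{h'}$. This forces $h'=k$ and $x'_k-x_k=1$. Hence there is at most one component, and it has the stated effect.

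(b) The case $l=k$ is trivial. Otherwise, let $a=a(A,m)$ and $a'=a(A,m+e_k-e_l)$. Add $1+\sum_hm_h$ dummy agents with zero scores. In each assignment, let dummies fill all unassigned units and give the remaining dummies the null object. The numbers of holders now differ by exactly $e_k-e_l\in\mathbb Z^{K_0}$. The arcs thus decompose into cycles and one simple path from $l$ to $k$.

A cycle can be executed in $a$ and undone in $a'$, and these operations change the total score by opposite amounts. If the cycle contained a real agent, both changes would be strictly negative by uniqueness. So real agents move only along the path, which has no arc leaving $k$. ∎

Fix a newcomer $i\notin A$ with an independent score, and let $m\in\mathbb Z_{++}^K$. In $a(A\cup\{i\},m)$,

$$
i\text{ receives the }l\in K_0\text{ maximizing }s^i_l+\Pi(A,m-e_l),\text{ and }A\text{ receives }a(A,m-e_l). \tag{5}
$$

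By Lemma 1(a) applied to $m-e_l$, her arrival raises exactly one coordinate of the usage vector. Define $\kappa(A,m)\in K_0$ by

$$
x(A\cup\{i\},m)=x(A,m)+e_{\kappa(A,m)}.
$$

Let $d(A,m)$ be the distribution of her own object on $K_0$, conditional on the scores of $A$.

**Lemma 2.** *For $m\in\mathbb Z_{++}^K$ and $k\ge1$, the following hold almost surely.*

*(a) $x_k(A,m)=\min\{m_k,\,x_k(A,m+e_k)\}$.*

*(b) If $x_k(A,m)<m_k$, then $x$, $d$, and $\kappa$ are the same at $(A,m)$ and at $(A,m+e_k)$.*

*(c) If $a_j(A,m)=k$, then $x(A,m+e_k)=x(A\setminus\{j\},m)+e_k$, and $d$ and $\kappa$ are the same at $(A,m+e_k)$ and at $(A\setminus\{j\},m)$.*

*Proof.* Part (a) follows from Lemma 1(a).

For (b), by (5) it suffices to show that $a(A,m+e_k-e_l)=a(A,m-e_l)$ for every $l\in K_0$. For $l=0$, this is Lemma 1(a). For $l=k$, it holds because $a(A,m)$ is feasible for $m-e_k$. For any other $l$, Lemma 1(a) shows that $a(A,m+e_k-e_l)$ uses at most $x_k(A,m+e_k)+1\le m_k$ units of type $k$. It is therefore feasible, and hence optimal, for $m-e_l$.

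For (c), Lemma 1(b) shows that for every $l$, the assignment $a(A,m+e_k-e_l)$ gives $k$ to $j$ and gives $a(A\setminus\{j\},m-e_l)$ to the rest. The two total scores differ by $s^j_k$, which does not depend on $l$. By (5), the newcomer receives the same object in both problems. The usage vectors differ by $e_k$ both before and after she arrives. ∎

### A.2 Proof of Theorem 2

Equation (3) involves only the offered stock. Delete the types that are not offered and, until the last paragraph of the proof, write $m\in\mathbb Z_{++}^K$ for that stock.

Let $w_0=1$ and $(w_1,\dots,w_K)\in(0,\infty)^K$. Write $w^y=\prod_lw_l^{y_l}$ and $|y|=\sum_ly_l$. For $y\in\mathbb Z_+^{K_0}$ and $h\in K_0$, take a set $A$ of $|y|$ agents and define

$$
J(m,y,h):=w^{y+e_h}\,\mathbb E\Big[\big(w\cdot d(A,m)\big)^{-|y|-1}\,\mathbf 1\{x(A,m)=y,\ \kappa(A,m)=h\}\Big].
$$

Set $J=0$ if $y$ has a negative coordinate. Because $w\cdot d$ is a convex combination of the $w_l$, each $J$ extends holomorphically to the region where all $w_k$ have positive real part. In particular, it is real analytic and can be differentiated under the expectation.

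With $w_k=1+z_k$, the left side of (3) is

$$
Z_b:=\sum_{|y|=b-1}\ \sum_{h\in K_0}J(m,y,h).
$$

When $A$ is empty, $d$ is deterministic and $\kappa$ has law $d$. Hence $Z_1=1$, and it remains to prove $Z_{b+1}=Z_b$.

*Step 1: Differentiating $J$.* We claim that for $k\ge1$ and $y\ge0$,

$$
w_k\frac{\partial J(m,y,h)}{\partial w_k}=\big(y_k+\mathbf 1\{h=k\}\big)J(m,y,h)-\min\{m_k,y_k+1\}\,J(m+e_k,y+e_k,h). \tag{6}
$$

The first term comes from the monomial. Put $b=|y|+1$. Differentiating the expectation contributes $-w^{y+e_k+e_h}$ times

$$
b\,\mathbb E\Big[d_k(A,m)\big(w\cdot d(A,m)\big)^{-b-1}\mathbf 1\{x(A,m)=y,\ \kappa(A,m)=h\}\Big]. \tag{7}
$$

Introduce another independent agent $j$, distinct from the newcomer, and let $A'=A\cup\{j\}$. By the definition of $d$, we may replace the factor $d_k(A,m)$ in (7) by $\mathbf 1\{a_j(A',m)=k\}$. On this event, Lemma 2(c) rewrites the remaining factors as

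$$
\Phi:=\big(w\cdot d(A',m+e_k)\big)^{-b-1}\,\mathbf 1\{x(A',m+e_k)=y+e_k,\ \kappa(A',m+e_k)=h\}.
$$

The variable $\Phi$ is symmetric in the $b$ members of $A'$. Thus (7) equals $\mathbb E[x_k(A',m)\Phi]$. By Lemma 2(a), $x_k(A',m)=\min\{m_k,y_k+1\}$ wherever $\Phi\ne0$. This proves (6).

*Step 2: A conservation law.* For $y\ge0$ with $|y|\ge1$ and $y_k\le m_k$ for all $k\ge1$, define the net flow out of $y$:

$$
N(m,y):=\sum_{h\in K_0}\big[J(m,y,h)-J(m,y-e_h,h)\big].
$$

At $w=(1,\dots,1)$, both sums equal the probability that $|y|$ agents have usage $y$. So $N(m,y)=0$ there.

Fix $k\ge1$ and let $c=\min\{m_k,y_k+1\}$. Apply (6) to every term of $N$. The coefficient of the last term in (6) is $c$ in all cases except for $J(m,y-e_k,k)$, where it is $y_k$. This is also correct when $y_k=0$, since that term then vanishes. Collecting terms gives

$$
w_k\frac{\partial N(m,y)}{\partial w_k}=y_kN(m,y)-c\,N(m+e_k,y+e_k)+\Big[J(m,y,k)-(c-y_k)J(m+e_k,y,k)\Big].
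$$

The bracket is zero. If $y_k=m_k$, then $c=y_k$, and $J(m,y,k)=0$ because usage cannot exceed capacity. If $y_k<m_k$, then $c-y_k=1$, and the two values of $J$ agree by Lemma 2(a) and (b).

Thus each first derivative of a function $N(m,y)$ is a linear combination, with smooth coefficients, of functions in the same family. By induction, so is each higher derivative. All derivatives therefore vanish at $w=(1,\dots,1)$, and analyticity gives $N\equiv0$. Summing over $|y|=b$ yields $Z_{b+1}=Z_b$, which proves (3).

Finally, return to the notation of the theorem. The Laplace transform of $Td+\Gamma(m-x)$ at $z$ is

$$
\mathbb E\Big[(1+z\cdot d)^{-b}\prod_k(1+z_k)^{x_k-m_k}\Big].
$$

It equals the transform $\prod_k(1+z_k)^{-m_k}$ of $\Gamma(m)$ exactly when (3) holds. ∎

## B The Characterization

### B.1 Serial Dictatorship with a Divisible Stock

Every $q\in\mathbb R_+^K$ has a unique representation $q=\sum_jt_jD(S_j)$ with positive coefficients and strictly nested nonempty sets. Indeed, the largest set must be the support $S$ of $q$. Its coefficient must be the largest $t$ with $q-tD(S)\ge0$. The remainder has smaller support, so existence and uniqueness follow by induction. Define

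$$
L(q):=\sum_jt_jW(S_j).
$$

Let $C^\sigma$ be the closed convex cone generated by $D(S_1^\sigma),\dots,D(S_K^\sigma)$. These vectors form a basis of $\mathbb R^K$.

**Lemma 3.** *$L$ is nonnegative, positively homogeneous, and Lipschitz, and $L(q)=\lambda^\sigma\cdot q$ on $C^\sigma$. If $F$ is multi-object NBUE, then $L(q)=\min_\sigma\lambda^\sigma\cdot q$. In that case $L$ is concave and superadditive, and $W(p)\le L(D(p))$ for every menu.*

*Proof.* Nonnegativity and homogeneity follow from the definition, and the formula on $C^\sigma$ follows from (1). Finitely many such cones cover the orthant, so $L$ is Lipschitz. Under (2), every ordering satisfies

$$
L(q)=\sum_jt_jW(S_j)\le\sum_jt_j\,\lambda^\sigma\cdot D(S_j)=\lambda^\sigma\cdot q,
$$

with equality when $q\in C^\sigma$. The remaining claims follow from this formula and (2). ∎

### B.2 Iterating the Gamma Identity

Consider an invitation mechanism. In round $r$, let $b_r$ be the batch size and $x^r\in\mathbb Z_+^K$ the units assigned. Let $d^r\in\mathbb R_+^K$ be the assignment probabilities of one designated member, conditional on the history and the other members' scores. After the mechanism ends, draw independent gamma variables $T_r$ of shapes $b_r$ and an independent gamma vector for the leftover stock.

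**Lemma 4.** *The vector $\tau:=\sum_rT_rd^r+\Gamma\big(m-\sum_rx^r\big)$ has the law of $\Gamma(m)$.*

*Proof.* Its Laplace transform at $z$ is

$$
\prod_k(1+z_k)^{-m_k}\ \mathbb E\prod_r\frac{\prod_k(1+z_k)^{x^r_k}}{(1+z\cdot d^r)^{b_r}}.
$$

There are at most $n$ rounds, and we give unused rounds the factor one. Conditional on the history before a round, the scores in that round are i.i.d. and tie-free. By Theorem 2, the round's factor has conditional mean one. Conditioning backward from the last round shows that the expectation equals one. ∎

**Lemma 5.** *For $m\in\mathbb Z_+^K$ and at least $\sum_km_k$ agents, SD has residual surplus $V(m):=\mathbb EL(\Gamma(m))$.*

*Proof.* Let $S_r$ be the set of types available to the $r$th agent. Then $d^r=D(S_r)$, the sets are nested, and no stock is left at the end. Hence $L(\tau)=\sum_rT_rW(S_r)$. Each $T_r$ has conditional mean one, so $\mathbb EL(\tau)=\mathbb E\sum_rW(S_r)=RS(\mathcal M_{SD})$. Now apply Lemma 4. ∎

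### B.3 Proof of Theorem 1

*Statement 1 implies statement 2.* Consider a member of a batch. Fix the history, all tickets, and the other members' values. By strategy-proofness, her payment depends only on the object she receives, and she receives a best attainable object at those prices. By individual rationality, adding the null object at price zero does not change her payoff. She therefore faces a menu $P$ that does not depend on her own values.

Since $F$ has a density, her conditional expected payoff is $W(P)$ and her conditional assignment probabilities are $D(P)$. Averaging $D(P)$ over her own ticket gives her vector $d$. By Lemma 3 and Jensen's inequality, her expected payoff is at most $\mathbb EL(d)$. Given the history, $d$ has the same law for every member of the batch. Consequently,

$$
RS(\mathcal M)\le\mathbb E\sum_rb_rL(d^r)=\mathbb E\sum_rL(T_rd^r)\le\mathbb EL(\tau)=RS(\mathcal M_{SD}). \tag{8}
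$$

The first equality uses homogeneity. The second inequality uses superadditivity and nonnegativity. The last equality is Lemmas 4 and 5.

*Statement 2 implies statement 3.* Posting a menu and then running SD is an invitation mechanism.

*Statement 3 implies statement 1.* Suppose that $W(p)>\lambda^\sigma\cdot D(p)$. Let $q=\sum_jD(S_j^\sigma)$, an interior point of $C^\sigma$, and let $m^c=\lceil cq\rceil$ coordinatewise.

Couple $\Gamma(m^c)=\Gamma(m^c-e_k)+Te_k$, where $T$ is an independent standard exponential variable. After division by $c$, both gamma vectors converge in probability to $q$ as $c\to\infty$. With probability tending to one, both lie in $C^\sigma$, and their $L$-values then differ by $\lambda_k^\sigma T$. The difference is always bounded by a constant times $T$. Therefore

$$
V(m^c)-V(m^c-e_k)\longrightarrow\lambda^\sigma_k.
$$

Take $n=1+\sum_km_k^c$. Posting $p$ to the first agent and then running SD changes residual surplus by

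$$
W(p)-\sum_kD_k(p)\big[V(m^c)-V(m^c-e_k)\big],
$$

which is positive for large $c$. ∎

## C Proofs of Remaining Results

### C.1 Proof of Theorem 3

An increasing hazard rate implies NBUE, so the first assertion is the case $\zeta=0$ of the second. Necessity in the second follows from menus that offer only type 1. We prove sufficiency.

By assumption, $g/G$ is nonincreasing on $(0,\infty)$ and $\vartheta:=(1-G)/g$ is nonincreasing on $(0,\bar v)$. For $j\ge2$,

$$
\eta_j:=\lambda_j-\mu_{j-1}=j(\mu_j-\mu_{j-1})=j\int G^{j-1}(1-G)\,dt=\int\vartheta\,dG^j. \tag{9}
$$

*Step 1: The sequence $\lambda_j$ is nondecreasing.* We have $\lambda_2-\lambda_1=2(\mu_2-\mu_1)\ge0$. For $j\ge2$, the substitution $u=G(t)$ gives

$$
\lambda_{j+1}-\lambda_j=(j+1)(\mu_{j+1}-\mu_j)-(j-1)(\mu_j-\mu_{j-1})=\int_0^1\psi(u)\,\frac Gg\big(G^{-1}(u)\big)\,du,
$$

where $\psi(u)=[(j+1)u-(j-1)]\,u^{j-2}(1-u)$. The function $\psi$ integrates to zero and changes sign once, from negative to positive. Since $G/g$ is nondecreasing, the integral is nonnegative.

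By exchangeability, a cheaper type has weakly larger demand. The rearrangement inequality then shows that, among the permutations of a menu, $\lambda\cdot D(p)$ is smallest when $p_1\le\dots\le p_K$. Since $W$ is symmetric, it suffices to treat such a menu.

Let $p^{(j)}$ offer only the first $j$ types at their prices, and put

$$
R_j:=\lambda\cdot D(p^{(j)})-W(p^{(j)}).
$$

NBUE of $v_1$ gives $R_1\ge0$. If $p_j=\infty$, then $R_j=R_{j-1}$. Fix $j\ge2$ with $p_j<\infty$, and write $\delta=D_j(p^{(j)})$.

*Step 2: Adding type $j$ raises utility by at most $\eta_j\delta$.* Type $j$ is chosen when $\varepsilon_j$ exceeds

$$
Y:=\max\Big\{p_j-\zeta,\ \max_{k<j}(\varepsilon_k+p_j-p_k)\Big\}\ge0.
$$

Let

$$
\omega(t):=\frac{\Pr(Y<t)}{G(t)^{j-1}}=\Pr(\zeta+t>p_j)\prod_{k<j}\frac{G(t-p_j+p_k)}{G(t)}.
$$

This function is nondecreasing, because $G$ is log-concave and $p_k\le p_j$. Moreover,

$$
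\delta=\frac1j\int\omega\,dG^j,\qquad W(p^{(j)})-W(p^{(j-1)})=\mathbb E(\varepsilon_j-Y)^+=\frac1j\int\vartheta\,\omega\,dG^j.
$$

Since $\vartheta$ is nonincreasing, Chebyshev's integral inequality and (9) bound the last expression by $\eta_j\delta$.

*Step 3: Adding type $j$ raises the shadow cost by at least $\eta_j\delta$.* For $0\le k<j$, let $\Delta_k$ be the probability that the agent switches from $k$ to $j$. These probabilities sum to $\delta$. For $k\ge1$, conditioning on $t=\varepsilon_k-p_k$ gives

$$
\Delta_k=\int_{\mathbb R} g(t+p_k)\prod_{\substack{1\le l<j\\ l\ne k}}G(t+p_l)\ \Pr(\zeta+t>0)\,\big(1-G(t+p_j)\big)\,dt.
$$

For $k<l$, we have $g(t+p_k)G(t+p_l)\ge g(t+p_l)G(t+p_k)$ almost everywhere. This is trivial if $G(t+p_k)=0$, and otherwise follows from monotonicity of $g/G$. Thus $\Delta_1\ge\dots\ge\Delta_{j-1}$.

The nondecreasing numbers $\lambda_1,\dots,\lambda_{j-1}$ have average $\mu_{j-1}$. Chebyshev's sum inequality therefore gives

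$$
\lambda\cdot D(p^{(j)})-\lambda\cdot D(p^{(j-1)})=\lambda_j\delta-\sum_{k=1}^{j-1}\lambda_k\Delta_k\ge\lambda_j\delta-\mu_{j-1}(\delta-\Delta_0)=\eta_j\delta+\mu_{j-1}\Delta_0.
$$

Combining Steps 2 and 3 yields

$$
R_j\ge R_{j-1}+\mu_{j-1}\Delta_0. \tag{10}
$$

Hence $R_K\ge0$. ∎

### C.2 Proof of Corollary 1

The weak inequality follows from Theorems 1 and 3.

Suppose that $K\ge2$ and $n>M$. Under VCG, an agent with rivals $A$ faces the prices $p_k=\Pi(A,m)-\Pi(A,m-e_k)$, with scores equal to values. Almost surely $p_k>0$, because some rival is unassigned under $m-e_k$ and could take the extra unit. Also $p_k<\bar v$, because $p_k$ is at most the value of a rival who holds $k$.

After sorting the prices, the term $\Delta_0$ in (10) for $j=2$ is $G(p_1)(1-G(p_2))>0$. Thus $W(p)<L(D(p))$ almost surely, and the first inequality in (8) is strict.

This covers every Weibull shape $\alpha\ge1$. Now write Weibull values as $X^{1/\alpha}$ with $X$ standard exponential. SD's surplus is a fixed linear combination of $\mu_1,\dots,\mu_K$. VCG's surplus is $n$ times the difference between the expected optimal assignment values with $n$ and $n-1$ agents. Both are continuous in $\alpha$ by dominated convergence, so the strict inequality extends to a neighborhood of $\alpha=1$. ∎

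### C.3 Proof of Proposition 1

For exchangeable $F$, let $X=|v_1-v_2|$ and $p=(0,t,\infty,\dots,\infty)$. Then

$$
W(p)=\mu_1+\tfrac12\mathbb E(X-t)^+,\qquad\lambda\cdot D(p)=\mu_1+\tfrac12\mathbb E[X]\Pr(X>t).
$$

Since $\mathbb E(X-t)^+\ge\mathbb E[X]-t$, condition (2) requires $\Pr(X\le t)\le t/\mathbb E[X]$. For i.i.d. values, Fatou's lemma gives

$$
\liminf_{t\downarrow0}\frac{\Pr(X\le t)}t\ge2\int g^2.
$$

The integral is infinite in cases 1 and 2, so (2) fails.

In case 1, the hazard rate is $1/(2(1-v))$, which is increasing. In case 2, the density decreases on its support, so the CDF is log-concave. The hazard rate there is at least one and the mean is $3/2$, which gives NBUE.

In case 3, take $\sigma=(1,2,3)$ and write $\lambda=\lambda^\sigma$. By (1),

$$
\lambda_2-\lambda_1=\mathbb E[v_2-v_1\mid v_2>v_1]=\frac{41}{23}.
$$

Consider $p=(0,0,1-t)$ for $t\in(0,1]$. For $u\in[0,1]$, we have $\Pr(\max\{v_1,v_2\}\le3+u)=u(1+u)/16$. Hence

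$$
D_3(p)=\int_0^t\frac{u(1+u)}{64}\,du=\frac{3t^2+2t^3}{384},
$$

$$
W(p)-W(\{1,2\})=\int_0^t\frac{(t-u)u(1+u)}{64}\,du=\frac{t^3(1+t/2)}{384}.
$$

The probability of switching from type 1 to type 3 is $\int_0^tu(t-u)\,du/64=t^3/384$. All other buyers of type 3 switch from type 2. Therefore

$$
384\,\big[W(p)-\lambda\cdot D(p)\big]=t^3\Big(1+\frac t2-\frac{41}{23}\Big)+(\lambda_2-\lambda_3)(3t^2+2t^3).
$$

At $t=1$, the left side is zero by (1), which forces $\lambda_2>\lambda_3$. The right side is then positive for small $t>0$. ∎

### C.4 Proof of Proposition 2

The subsets of an $n$-element set can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains in which consecutive sets differ by one element (de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk, 1951). Fix such a partition.

Let $B$ be the set of agents who report that object 1 is their favorite. If $B\setminus\{i\}$ immediately precedes $B$ in its chain, give object 1 to $i$. If $B\cup\{j\}$ immediately follows $B$, give object 2 to $j$.

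Fix an agent $i$, and let $R$ be the set of other agents who report object 1. If $R$ and $R\cup\{i\}$ are consecutive in a chain, she receives whichever object she names. Otherwise, she receives nothing under either report. The mechanism is therefore strategy-proof.

The set $B$ is uniformly distributed. Each object goes unassigned at exactly one end of each chain, and each winner has conditional expected value $\mu_2$. This gives the formula, which tends to $2\mu_2>\mu_1+\mu_2$. ∎

### C.5 Proof of Proposition 3

We use the following consequence of Noda and Okada (2024, Theorems 1, 4, and 6). Suppose that $G$ is twice continuously differentiable, has a finite mean and a positive density on $(0,\bar v)$, is CDF log-concave, and is NBUE. Consider a unit mass of agents with i.i.d. values and equal capacities of total mass $\bar m<1$. Then no feasible mechanism has residual surplus above $\bar m\mu_K$.

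Let the common capacity be $c$. Averaging the agents' interim rules in a Bayesian incentive compatible, interim individually rational mechanism gives a feasible continuous mechanism with $\bar m=Kc/n$. The finite mechanism's surplus is thus at most $Kc\,\mu_K$.

The vector $\Gamma(c,\dots,c)$ is a sum of $c$ independent copies of $\Gamma(1,\dots,1)$. By Lemmas 3 and 5,

$$
RS(\mathcal M_{SD})\ge c\,V(1,\dots,1)=c\sum_{j\le K}\mu_j.
$$

With $\zeta=0$, equation (9) also holds for $j=1$, and $\eta_j=\int\vartheta\,dG^j$ is nonincreasing in $j$. Since $\mu_j=\sum_{l\le j}\eta_l/l$, the ratio $\mu_j/H_j$ is nonincreasing. Hence

$$
\frac{\sum_{j\le K}\mu_j}{K\mu_K}\ge\frac{\sum_{j\le K}H_j}{KH_K}=1+\frac1K-\frac1{H_K}.
$$

For tightness, take standard exponential values, so that $\mu_j=H_j$, and let $c=1$. Give each object to a uniformly chosen agent who names it as her favorite. By symmetry, this mechanism is Bayesian incentive compatible (Goldner and Lundy, 2024). Its surplus is $KH_K\big(1-(1-1/K)^n\big)$, which tends to $KH_K$ as $n\to\infty$.

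Finally, the guarantee falls from $K$ to $K+1$ exactly when $H_KH_{K+1}>K$. This inequality holds for $K\le7$ and fails at $K=8$. It continues to fail thereafter, because the increments of $H_KH_{K+1}$ are then less than one. The minimum is therefore $9/8-1/H_8\approx0.757$. ∎
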